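# Latent Factors in Generalized Linear Autoregressive Processes: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unobserved processes distort the dependencies learned from multivariate time series. Bahadori, Liu and Xing state that in Poisson, Conway-Maxwell Poisson and Gumbel autoregressions with $K$ lags, omitting $r$ processes asymptotically adds a matrix of rank at most $rK$ to the maximum likelihood estimate. We show that **this statement is false in all three models**, so it has no proof at full strength. With one hidden process and one lag, the added matrix can have full rank in every dimension. We then prove a corrected statement: under weak coupling, the added matrix is an explicit matrix of rank at most $rK$ plus a second-order remainder. One short argument covers the three models, any number of lags and arbitrary intercepts.

**Keywords:** Time Series Analysis, Latent Factors, Misspecified Likelihood

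## 1. INTRODUCTION

A record of social media activity or of wind speeds seldom contains every process that drives it. A model fitted to the recorded series attributes the effect of the missing ones to interactions that do not exist. To remove these interactions, one needs to know their structure.

For Gaussian linear models the structure is known: a few hidden variables contribute a low-rank matrix [4, 7]. Bahadori, Liu and Xing [2] proposed an extension to *generalized linear autoregressive processes* (GLARPs) for counts and extreme values. Their Theorem 3.1 concerns $p$ observed processes, $r$ hidden processes and $K$ lags, with $r,K\ll p$. It asserts that the maximum likelihood estimate (MLE) of each evolution matrix satisfies

$$\lim_{T\to\infty}\widehat A^{(\ell)}_T=A^{(\ell)}+L^{(\ell)},\qquad \operatorname{rank}L^{(\ell)}\le rK. \tag{1}$$

Their argument replaces the likelihood equations by linear approximations and does not control the errors.

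These errors change the rank. Theorem 3.2 gives, for each model and every $p$, a process with $r=K=1$ whose asymptotic bias has rank $p$. Our positive result, Theorem 3.1, is therefore weaker than (1): it has a remainder term, which we bound under a weak-coupling hypothesis. Its proof compares the likelihood at its optimum with the likelihood at an orthogonal projection. It needs no fine binning of time, and it treats counts and extreme values together. The convergence analysis of the greedy algorithm in [2] is a separate question that we do not address.

## 2. PRELIMINARIES AND RELATED WORK

**Notation.** The observed and hidden vectors at time $t$ are $\mathbf x(t)\in\mathbb R^p$ and $\mathbf z(t)\in\mathbb R^r$. We stack their values at times $t-1,\dots,t-K$ into $X\in\mathbb R^{pK}$ and $Z\in\mathbb R^{rK}$. Row $i$ of a matrix $A$ is $A_i$. For a random variable $g$, we write $\|g\|=(\mathbb Eg^2)^{1/2}$ and $\operatorname{sd}(g)=\|g-\mathbb Eg\|$. The space of affine functions of $X$ is $\mathcal H$.

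**Generalized Linear Models.** A misspecified MLE approaches the minimizers of the expected negative log-likelihood [12]. This is also the starting point of [2]. We prove the version we need by Wald's method [11]. Bias from omitted covariates in generalized linear models is studied in [10], and bias from hidden units in spiking networks in [3].

**Sparse plus Low-rank Decomposition.** Chandrasekaran, Parrilo and Willsky [4] used this decomposition for Gaussian graphical models with hidden variables. For linear time series, Jalali and Sanghavi [7, Lemma 1] identified the bias as the hidden loading matrix times the regression matrix

$$M=\operatorname{Cov}(Z,X)\operatorname{Cov}(X)^{-1}. \tag{2}$$

Our low-rank term is theirs.

**Learning with Hidden Factors.** The closest nonlinear work is that of Lee and Ning [9], on independent samples whose covariates follow a factor model. They observe that row-dependent weights move the leading bias of the MLE out of the column space of the loadings. For a reweighted estimating equation they obtain a low-rank bias with a second-order remainder. We study the MLE itself, for autoregressive processes. We know of no earlier counterexample to (1).

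## 3. METHODOLOGY

We first fix the models, then state the corrected theorem (Theorem 3.1), and finally show that the exact statement fails (Theorem 3.2).

In a GLARP, the coordinates of $(\mathbf x(t),\mathbf z(t))$ are conditionally independent given the past. Their laws belong to a fixed family, and the link function of each conditional mean is affine in $(X,Z)$. For $x_i(t)$, this affine predictor is

$$\eta_i=A_iX+B_iZ+b_i,$$

where $A=[A^{(1)}\cdots A^{(K)}]$ and $B=[B^{(1)}\cdots B^{(K)}]$.

We assume that the process is stationary and ergodic, and that its coordinates have moment generating functions that are finite near zero. The conditional laws have full support, so $\operatorname{Cov}(X)$ is invertible. Since the affine functions of $(X,Z)$ form a finite-dimensional space, there is a finite $\kappa>0$ such that

$$\mathbb E e^{|g|/\kappa}\le2\quad\text{for all affine functions $g$ of $(X,Z)$ with }\|g\|\le1. \tag{3}$$

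Let $\mathcal L(y,s)$ be the negative log-likelihood of an observation $y$ under the predictor value $s$. The fit that ignores $\mathbf z$ separates into rows. For row $i$, put $Y=x_i(t)$. The MLE minimizes the time average $F_T(s)$ of $\mathcal L(Y,s)$ over $s\in\mathcal H$, and the slope of the minimizer is row $i$ of $\widehat A_T$. We write $F(s)=\mathbb E\mathcal L(Y,s)$. As in [2], the dispersion and scale parameters are given.

### 3.1 The Three Models

#### 3.1.1 Count Data

The Conway-Maxwell Poisson (COM-Poisson) law with dispersion $\nu>0$ has probabilities $e^{\vartheta y-\psi(\vartheta)}/(y!)^\nu$ for $y=0,1,\dots$. The Poisson law is the case $\nu=1$. The link is the logarithm of the mean, so $e^s=\psi'(\vartheta)$; see [2, Eq. (6)] and [6]. We use the exact mean. The approximation to it given in [2] is exact at $\nu=1$, so the failure of (1) does not depend on this choice.

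With $q(s)=d\vartheta/ds=\psi'/\psi''$, we have

$$\partial_s\mathcal L(y,s)=q(s)(e^s-y). \tag{4}$$

For the Poisson law, $q=1$. For general $\nu$ and each $n\ge1$, the defining series gives $\psi^{(n)}\sim e^\vartheta$ as $\vartheta\to-\infty$. The cumulant asymptotics of [5, Proposition 3.1] give $\psi^{(n)}\sim\nu^{1-n}e^{\vartheta/\nu}$ as $\vartheta\to\infty$. Since $q'=q\,(1-\psi'\psi'''/\psi''^2)$, it follows that

$$0<\inf q\le\sup q<\infty,\qquad \sup|q'|<\infty,\qquad \lim_{s\to-\infty}q(s)=1. \tag{5}$$

#### 3.1.2 Extreme Value Data

The Gumbel model has the identity link. Rescaling all series by a common factor leaves the evolution matrices unchanged, so we take the scale to be $1$. Then $Y=\eta_i+\xi$, where $\xi$ is a centered standard Gumbel variable independent of the past. With $\gamma$ denoting Euler's constant,

$$\mathcal L(y,s)=y-s+\gamma+e^{s-y-\gamma},\qquad \mathbb E[e^{-Y-\gamma}\mid X,Z]=e^{-\eta_i}. \tag{6}$$

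### 3.2 The Corrected Theorem

Let $\delta_i=\operatorname{sd}(B_i(Z-MX))$. This measures the part of the hidden input to $x_i$ that cannot be predicted linearly from $X$. Put $\varepsilon_i=\operatorname{sd}(\eta_i)$ in the count models and $\varepsilon_i=\delta_i$ in the Gumbel model. In both cases $\delta_i\le\varepsilon_i$.

**THEOREM 3.1.** *There are constants $c_0,C_0>0$, depending only on $\kappa$ and, for counts, on $\nu$, with the following property. Suppose $\varepsilon_i\le c_0$ for all $i$. Almost surely, $\widehat A_T$ exists for all large $T$ and stays bounded, and each of its limit points has the form*

$$A+BM+R,\qquad \operatorname{rank}(BM)\le rK,\qquad \operatorname{sd}(R_iX)\le C_0\,\varepsilon_i\delta_i\quad(1\le i\le p).$$

*In the Poisson and Gumbel models, $\widehat A_T$ converges almost surely.*

**Proof sketch.** There are two steps.

1) The orthogonal projection of $\eta_i$ onto $\mathcal H$ has slope $A_i+B_iM$. This produces the low-rank term.

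2) Moving from the projection by a small $h\in\mathcal H$ costs at least a constant times $\|h\|^2$. Orthogonality cancels the leading term of the gain, leaving $O(\varepsilon_i\delta_i\|h\|)$ at the optimum. Hence $\|h\|=O(\varepsilon_i\delta_i)$.

The complete proof is in the Appendix.

In the Gumbel model, (1) does hold exactly, with no smallness assumption, if the MLE is replaced by least squares with an intercept. By the ergodic theorem, that estimate converges to

$$\operatorname{Cov}(\mathbf x(t),X)\operatorname{Cov}(X)^{-1}=A+BM.$$

This is the calculation of [7].

### 3.3 Failure of the Exact Statement

**THEOREM 3.2.** *Fix $p\ge2$, $\rho>0$ and one of the three models, with any $\nu>0$ in the COM-Poisson case. There is a process satisfying the standing assumptions, with $r=K=1$, $A=0$ and $0<|B_i|\le\rho$ for all $i$, such that almost surely $\widehat A_T$ is eventually defined and bounded and all its limit points have rank $p$.*

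*In the count models, all conditional means can be taken to be at most $\rho$. If the intercepts are held at their true values instead of being fitted, the same statement holds with rank at least $p-1$.*

Thus neither rare events nor small loadings rescue (1). The processes are described in Section 4 and the proof is in the Appendix.

The gaps in [2] are as follows. For counts, the step from its Eq. (24) to Eq. (25) replaces $p^2$ equations by $p$, and the next step removes an exponential from inside an expectation. Its Eq. (28) concerns only the actual mean vectors, so it cannot determine a column space. For the Gumbel model, the truncation in its Eq. (33) turns the likelihood equations into the least squares equations.

## 4. EXAMPLES

In both examples, one hidden Markov chain drives every observed series, and the observed series do not interact. We write $B=\boldsymbol\beta=(\beta_1,\dots,\beta_p)^\top$.

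### 4.1 Count Data

Take distinct $\beta_i\in[-\rho,0)$, parameters $d>0$ and $0<\lambda\le\rho$, and conditional means

$$\mathbb E[z(t)\mid\text{past}]=\rho e^{-dz(t-1)},\qquad \mathbb E[x_i(t)\mid\text{past}]=\lambda e^{\beta_iz(t-1)}. \tag{7}$$

For large $d$, the hidden process is rarely active twice in a row. We show that as $\lambda\to0$ and then $d\to\infty$, the bias tends to $[\log(1-f_if_j)]_{i,j}$ for distinct $f_i\in(0,1)$. The leading term $[-f_if_j]$ of this matrix has rank one, but the whole matrix is negative definite.

### 4.2 Extreme Value Data

With independent centered standard Gumbel variables $\xi_i(t)$, let

$$z(t)=\tfrac12z(t-1)+\xi_0(t),\qquad x_i(t)=\beta_iz(t-1)+\xi_i(t). \tag{8}$$

We show that the bias is nonsingular when $\beta_i=\tau i$ and $\tau>0$ is small.

This process also shows that Theorem 3.1 is informative in high dimension. Any $g$ in (3) is a constant of modulus at most $1$ plus a sum $\sum c_n\xi_n$ of independent innovations with $\sum c_n^2\le1$. Since $\log\mathbb Ee^{v\xi}=O(v^2)$ for $|v|\le1/2$, we can take $\kappa$ to be an absolute constant. With $V=\operatorname{Var}z(t)$,

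$$\operatorname{Var}(MX)=\frac{V^2|\boldsymbol\beta|^2}{4\,(V|\boldsymbol\beta|^2+\pi^2/6)}.$$

Suppose all $\beta_i\in[\tau,2\tau]$, with $\tau$ small and $p\tau^2\ge1$. Then $\operatorname{sd}(B_iMX)$ has order $\tau$, while $\operatorname{sd}(R_iX)=O(\tau^2)$, uniformly in $p$.

## 5. CONCLUSION

In each of the three GLARP models, one hidden process can give the MLE a bias of full rank. The decomposition proposed in [2] remains valid as an approximation under weak coupling, and it is exact for least squares in the Gumbel model. For counts, $\kappa$ grows as events become rarer, so our bound is not uniform in the event rate. Obtaining a uniform bound is left for future work.

## Appendix

Both proofs use the following standard reduction from $F_T$ to $F$.

**LEMMA A.1.** *Suppose $F$ is finite somewhere. Almost surely, $F_T$ has minimizers for all large $T$, they stay bounded, and all their limit points minimize $F$. In the Poisson and Gumbel models, $F$ has exactly one minimizer. The same holds when the intercept is fixed.*

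*Proof.* The loss is nonnegative and continuous in $s$. By (4)–(6), there are $c,c'>0$ with $\mathcal L(y,s)\ge c|s|-c'$ whenever $1\le y\le2$. Hence $F_T(s)\ge cN_T(s)-c'$, where $N_T(s)$ is the time average of $|s|\mathbf 1\{1\le Y\le2\}$.

By the ergodic theorem, the seminorms $N_T$ are eventually equi-Lipschitz and converge on a countable dense set to $\mathbb E[|s|;1\le Y\le2]$. They therefore converge uniformly on the unit sphere of $\mathcal H$. The limit is a norm, because $\mathbb P(1\le Y\le2\mid X)>0$. Thus $F$, and $F_T$ for large $T$, are bounded below by $c''\|s\|-c'$ for some $c''>0$. As $F_T$ stays bounded at a point where $F$ is finite, its minimizers exist and stay bounded.

By Fatou's lemma, $F$ is lower semicontinuous, so it has a minimizer $s_*$. If $F(s)>F(s_*)$, monotone convergence gives an open ball $O\ni s$ with

$$\mathbb E\inf_{s'\in O}\mathcal L(Y,s')>F(s_*).$$

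By the ergodic theorem for nonnegative functions, $O$ eventually contains no minimizer of $F_T$. Countably many such balls cover the non-minimizers of $F$, which proves the claim about limit points.

The Poisson and Gumbel losses are strictly convex in $s$, which gives uniqueness. The whole argument also applies to an affine subspace of $\mathcal H$. □

### Proof of Theorem 3.1

The matrix $B$ has $rK$ columns, so $\operatorname{rank}(BM)\le rK$. Fix a row and drop its index from $\eta,\varepsilon,\delta$. The symbol $\lesssim$ hides constants depending only on $\kappa$ and $\nu$.

**Projection.** Let $s_0$ be the orthogonal projection of $\eta$ onto $\mathcal H$, and let $w=\eta-s_0$. By (2), $s_0$ has slope $A_i+B_iM$, and $\|w\|=\delta$. Define

$$\begin{aligned}
u&=s_0-\mathbb E\eta, & \omega(v)&=q(s_0+v)/q(\mathbb E\eta) &&\text{for counts},\\
u&=-w, & \omega(v)&=1 &&\text{for Gumbel}.
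\end{aligned}$$

In both cases $\|u\|,\|w\|\le\varepsilon$. By (5), $1\lesssim\omega\lesssim1$ and $|\omega(v)-1|\lesssim|u|+|v|$.

Take $c_0\le1/(5\kappa)$. Then (3) and Hölder's inequality with five factors give

$$\mathbb E\big[e^{|u|+|w|}|g_1g_2g_3|\big]\lesssim\|g_1\|\,\|g_2\|\,\|g_3\| \tag{9}$$

for all affine functions $g_1,g_2,g_3$ of $(X,Z)$, including constants. In particular $\mathbb Ee^u<\infty$, so $F(s_0)<\infty$ by (4)–(6). By Lemma A.1, it suffices to show that $\|h\|\lesssim\varepsilon\delta$ whenever $s_0+h$ minimizes $F$. We may assume $h\ne0$.

**Comparison.** Conditioning on $(X,Z)$ in (4) or (6) shows that $F(s_0+h)-F(s_0)$ is a positive constant times

$$\mathbb E\Big[e^u\int_0^h\omega(v)(e^v-e^w)\,dv\Big].$$

This quantity is at most zero. With $\Omega=\int_0^h\omega(v)\,dv$, we obtain

$$\mathbb E\Big[e^u\int_0^h\omega(v)(e^v-1)\,dv\Big]\le J:=\mathbb E\big[e^u(e^w-1)\Omega\big].$$

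The integral on the left is at least a constant times $e^h-1-h$, and $e^h-1-h\ge h^2/(2+|h|)$. (Lower bounds of this type are familiar from self-concordant analysis [1].) By Cauchy–Schwarz and (9),

$$\|h\|^4\le\mathbb E\Big[\frac{e^uh^2}{2+|h|}\Big]\;\mathbb E\big[e^{-u}h^2(2+|h|)\big]\lesssim J\,\|h\|^2(1+\|h\|). \tag{10}$$

Since $|\Omega|\lesssim|h|$, (9) gives $J\lesssim\delta\|h\|$. By (10), $\|h\|\lesssim\delta(1+\|h\|)$. Choosing $c_0$ small enough yields $\|h\|\lesssim\delta$.

Now we use orthogonality. Since $\mathbb E[wh]=0$,

$$J=\mathbb E\big[(e^u(e^w-1)-w)\,\Omega+w\,(\Omega-h)\big].$$

Here

$$|e^u(e^w-1)-w|=\Big|\int_0^w(e^{u+v}-1)\,dv\Big|\le e^{|u|+|w|}\,|w|\,(|u|+|w|),$$

and $|\Omega-h|\lesssim|h|(|u|+|h|)$. Hence (9) gives

$$J\lesssim\delta\|h\|(\varepsilon+\|h\|)\lesssim\varepsilon\delta\|h\|.$$

Substituting into (10) gives $\|h\|\lesssim\varepsilon\delta$. Finally, $\operatorname{sd}(R_iX)=\operatorname{sd}(h)\le\|h\|$. □

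### Proof of Theorem 3.2

Here $X=\mathbf x(t-1)$ and $Z=z(t-1)$. Put $U=z(t-2)$. In both examples, $Z,X_1,\dots,X_p$ are independent given $U$. By Lemma A.1, it suffices to study the matrices whose rows are slopes of minimizers of $F$.

#### Proof for the Count Models

Consider (7). The count laws increase stochastically with their mean, and all conditional means are at most $\rho$. So the joint Markov chain jumps to the zero state with probability bounded below. All its transition probabilities are positive, and therefore it has a stationary ergodic version.

Each coordinate is stochastically dominated by the count law of mean $\rho$, so all exponential moments are finite. Thus $F$ is finite and can be differentiated under the expectation. The law of $(U,Z)$ does not depend on $\lambda$.

**Step 1: $\lambda\to0$ with $d$ fixed.** Let $s=\log\lambda+\alpha+\mathbf a\cdot X$ be any minimizer for row $i$. By (4),

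$$\mathbb E\big[g\,q(s)\,(e^{\alpha+\mathbf a\cdot X}-e^{\beta_iZ})\big]=0,\qquad g\in\{1,X_1,\dots,X_p\}. \tag{11}$$

Let $N=\sum_jX_j$, and let $\mathbf e_j$ be the $j$th unit vector. A count law of small mean $m$ has $e^\vartheta=m+O(m^2)$. Its defining series therefore gives, uniformly in $U$ and for each fixed $c$,

$$\mathbb P(X=\mathbf e_j\mid U)=\lambda e^{\beta_jU}+O(\lambda^2),\qquad \mathbb E[e^{cN};N\ge2\mid U]=O(\lambda^2). \tag{12}$$

We first bound the minimizer. Since $e^{\beta_iZ}\le1$, (5) and (11) imply $\mathbb E[g\,e^{\alpha+\mathbf a\cdot X}]=O(\mathbb Eg)$. Keeping only the event $X=0$ when $g=1$ gives $e^\alpha=O(1)$. Keeping only $X=\mathbf e_j$ when $g=X_j$ gives $e^{\alpha+a_j}=O(1)$. Equation (11) with $g=1$ also bounds $\mathbb Ee^{\alpha+\mathbf a\cdot X}$ away from zero, while

$$\mathbb Ee^{\alpha+\mathbf a\cdot X}\le e^\alpha+\mathbb E[Ne^{\alpha+\mathbf a\cdot X}]=e^\alpha+O(\lambda).$$

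Hence $\alpha$ is bounded and each $a_j$ is bounded above.

By (12), the event $N\ge2$ now contributes $O(\lambda^2)$ to (11). On $N\le1$ we have $s\to-\infty$, so $q(s)\to1$. Write $m_i=\mathbb Ee^{\beta_iZ}=\mathbb Ee^{\beta_iU}$. The equation for $g=1$, and the equation for $g=X_j$ divided by $\lambda$, give

$$e^\alpha\to m_i,\qquad e^{\alpha+a_j}m_j\to\mathbb Ee^{\beta_iZ+\beta_jU}.$$

So, for every choice of minimizers, the slope matrix converges to the matrix $\Lambda$ with entries

$$\Lambda_{ij}=\log\frac{\mathbb Ee^{\beta_iZ+\beta_jU}}{m_im_j}.$$

**Step 2: $d\to\infty$.** We have $\mathbb P(Z\ge1,U\ge1)\le\rho e^{-d}$. Let $\zeta$ have the count law of mean $\rho$, which is the law of $Z$ given $U=0$. By stationarity,

$$\begin{aligned}
1-\mathbb P(U=0)&=\mathbb P(U=0)\,\mathbb P(\zeta\ge1)+o(1),\\
1-m_i&=\mathbb P(U=0)\,\mathbb E[1-e^{\beta_i\zeta}]+o(1).
\end{aligned}$$

Therefore

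$$1-m_i\to\frac{\mathbb E[1-e^{\beta_i\zeta}]}{1+\mathbb P(\zeta\ge1)}.$$

These limits are distinct and lie in $(0,1/2)$. So the numbers $f_i=\lim(1-m_i)/m_i$ are distinct and lie in $(0,1)$.

Moreover, $\mathbb E[(1-e^{\beta_iZ})(1-e^{\beta_jU})]\to0$. Expanding the product gives

$$\mathbb Ee^{\beta_iZ+\beta_jU}=m_im_j-(1-m_i)(1-m_j)+o(1).$$

Thus $\Lambda_{ij}\to\log(1-f_if_j)$. For $\mathbf v\ne0$,

$$\sum_{i,j}v_iv_j\log(1-f_if_j)=-\sum_{n\ge1}\frac1n\Big(\sum_iv_if_i^n\Big)^2<0,$$

because the Vandermonde matrix $[f_i^n]_{1\le i,n\le p}$ is invertible.

Invertibility is an open condition. Choose $d$ large enough that $\Lambda$ is invertible, and then $\lambda>0$ small enough. By Step 1, every slope matrix then has rank $p$.

If the intercept is held at its true value, then $\alpha=0$ and (11) holds for $g=X_1,\dots,X_p$. The same estimates show that the slope matrix tends to $[\Lambda_{ij}+\log m_i]$. This is a rank-one perturbation of $\Lambda$, so it and all sufficiently close matrices have rank at least $p-1$. □

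#### Proof for the Gumbel Model

The stationary solution of (8) is a moving average of independent variables. It is ergodic and has mean zero. Put

$$k(v)=\log\mathbb Ee^{v\xi}=\log\Gamma(1-v)-\gamma v\qquad(v<1).$$

The function $k_U(v)=\log\mathbb Ee^{vU}=\sum_{n\ge0}k(2^{-n}v)$ is finite and analytic near zero, so the standing moment assumption holds.

For row $i$ and $s=\alpha+\mathbf a\cdot X$, (6) gives $F(s)=\gamma-\alpha+e^{\alpha+G(\mathbf a)}$, where

$$G(\mathbf a)=\log\mathbb Ee^{\mathbf a\cdot X-\beta_iZ}=\sum_jk(a_j)+k_U(\mathbf a\cdot\boldsymbol\beta-\beta_i/2)+k(-\beta_i).$$

Whether $\alpha$ is fitted or fixed, the slope minimizes the convex function $G$. It is therefore enough to find a critical point of $G$ near zero.

Since $k'(0)=0$ and $k''(0)>0$, the function $k'$ has an analytic local inverse $\phi$ with $\phi(0)=0$. The vector with entries $a_j=\phi(\theta\beta_j)$ is critical provided that

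$$\theta+k_U'\Big(\sum_j\beta_j\phi(\theta\beta_j)-\beta_i/2\Big)=0.$$

Set $\beta_j=\tau j$. At $(\theta,\tau)=(0,0)$ the left side vanishes, its $\theta$-derivative is $1$, and its $\tau$-derivative is $-i\operatorname{Var}(U)/2$. The implicit function theorem gives a solution $\theta=\tau v_i(\tau)$, with $v_i$ continuous and $v_i(0)=i\operatorname{Var}(U)/2$. For small $\tau>0$, therefore,

$$\lim_{T\to\infty}\widehat A_T=\big[\phi(\tau^2v_i(\tau)\,j)\big]_{i,j}.$$

The function $\phi$ is not a polynomial. If it were, the identity $\phi(k'(v))=v$ would extend to all $v<1$ by analyticity. This is impossible, because $k'(v)\to\infty$ as $v\uparrow1$.

Write $\phi(v)=\sum c_nv^n$, and let $n_1<\dots<n_p$ be the first $p$ indices with $c_n\ne0$. We expand the determinant by Cauchy–Binet, a computation that goes back to Loewner and is developed in [8]. As $\tau\to0$,

$$\det\big[\phi(\tau^2v_i(\tau)j)\big]=\tau^{2(n_1+\dots+n_p)}\Big(c_{n_1}\cdots c_{n_p}\,\det[v_i(0)^{n_m}]_{i,m}\,\det[j^{n_m}]_{j,m}+o(1)\Big).$$

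Both determinants on the right are nonzero, since by Descartes' rule of signs a nonzero polynomial with at most $p$ terms has at most $p-1$ positive roots. Hence the limit of $\widehat A_T$ has rank $p$ for all sufficiently small $\tau>0$. Taking also $\tau\le\rho/p$ completes the proof. □
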